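# Message Complexity of Black-Box Distributed Policy Gradient: Importance-Weight Variance Replaces the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many messages $n$ agents must exchange to find a policy with $\mathbb E\|\nabla J\|^2\le\epsilon$ when they share the dynamics and the policy but have private bounded rewards. The log-policy has bounded first and second derivatives, and the importance weights have variance at most $W$. Let $w=\min\{1+W,\epsilon^{-1/2}\}$. Zhao, Lei, Li and Chen state a cost of $O(|\mathcal E|/\epsilon)$ on a graph with edge set $\mathcal E$. We consider black-box protocols, in which each agent makes polynomially many queries to the value and gradient of its own expected return. For $W\ge2$, $n$ above an absolute constant and high dimension, we prove that every such protocol sends
$$\tilde\Omega\big(1/\epsilon+\min\{w^{1/3}(n/\epsilon)^{2/3},\,w/\epsilon\}\big)$$
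messages, however long they are. On graphs of polylogarithmic diameter, we attain this bound up to logarithms if $W$ is constant, if $W\ge\epsilon^{-1/2}$, or if $n\ge w^{1/4}\epsilon^{-1/2}$. In particular, the optimal cost is $\tilde\Theta(w/\epsilon)$ for all $n\ge w\epsilon^{-1/2}$, by a protocol with exact local gradients and long messages. For smaller $n$, the upper bounds need only gradient-sized messages and $\tilde O(\epsilon^{-3/2})$ sampled trajectories in total.

## I. Introduction

In collaborative multi-agent reinforcement learning (MARL), a team improves one joint policy while each member observes only its own reward. The gradient of the team's return must therefore be assembled over a network. Zhao, Lei, Li and Chen [1] do this with variance reduction, importance weights and gradient tracking. Every link is used in every iteration, and their stated cost for reaching $\mathbb E\|\nabla J\|^2\le\epsilon$ is $O(|\mathcal E|/\epsilon)$ messages, which is at least of order $n/\epsilon$.

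We ask how far this count can be lowered. Treating the return as a general finite sum gives $O(n+\sqrt n/\epsilon)$ on a star, and this is optimal for general finite sums. The model of [1] has more structure: all local returns are expectations under the same trajectory distribution, and all such distributions are within bounded $\chi^2$-divergence of each other. In [1], the second property serves only to control sampling noise. We show that it also governs communication.

### A. Related Work

*1) Distributed policy gradient:* Chen et al. [2] count gradient uploads and skip those that carry little new information, with savings that depend on the heterogeneity of the learners. Xiong and Singh [3] use importance sampling to space out communication rounds. Lower bounds on rounds are known for general decentralized nonconvex problems [4]. A bound on rounds does not determine how many agents must speak in a round.

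*2) Variance-reduced policy gradient:* The assumptions of [1] come from [5], [6], and the method of [6] uses $O(\epsilon^{-3/2})$ trajectories. Paczolay et al. [7] prove a matching lower bound for a single agent with black-box feedback. These results concern samples rather than messages.

*3) Finite sums and client sampling:* SPIDER [8] and PAGE [9] use $O(n+\sqrt n/\epsilon)$ component gradients. Refined client-sampling bounds depend on how similar the components are [10], [11], whereas we assume no similarity between rewards. Peng, Tang and Jia [12] recently proved that $\sqrt n/\epsilon$ is necessary even when every component is smooth. Theirs is the closest lower bound to ours. They hide each link of a chain as a weak bias spread over all components, and our instances use the same principle. The chain and its cut-offs descend from [13], [14].

### B. Contribution

We prove a lower bound in $n$, $W$ and $\epsilon$ for all black-box protocols, including peer-to-peer and event-triggered ones. Its instances are finite Markov decision processes (MDPs) satisfying the assumptions of [1].

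We then give two protocols that match it in the ranges listed in the abstract. For constant $W$ and a star graph, $\tilde O(1/\epsilon)$ messages suffice for any number of agents. This removes the factor $|\mathcal E|$ of [1] and the factor $\sqrt n$ of optimal finite-sum methods. Shared dynamics are essential: with agent-specific initial states, the factor $\sqrt n$ is again necessary for $n\le1/\epsilon$.

Several ingredients are borrowed: nested gradient differences [15], leverage-score sampling [16], randomly requested full feedback [17], the trace inequality of AdaGrad [18], and dyadic aggregation [19]. Online matrix factorization, which one protocol uses as a step, is studied in [20].

### C. Notation and Organization

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For a matrix $M$, the vector $M(i)$ is its $i$-th row and $\bar M$ is the average of its rows. Tildes hide factors polylogarithmic in $n/\epsilon$.

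Section II defines the model, and Section III presents the algorithms. Section IV states the results and proves the upper bounds. Section V proves the lower bound, and Section VI concludes.

## II. Problem Formulation

### A. Multi-agent MDP

The agents share an MDP with horizon $H$ and a joint policy $\pi_\theta$, $\theta\in\mathbb R^d$. The state and action spaces are finite, of arbitrary size. A trajectory $\tau$ has law $p_\theta$, and agent $i$ has a private return $R_i(\tau)$, normalized so that $|R_i(\tau)|\le1$. Define
$$J_i(\theta)=\sum_\tau p_\theta(\tau)R_i(\tau),\qquad J=\frac1n\sum_{i=1}^nJ_i .$$
An output is *$\epsilon$-accurate* if $\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le\epsilon$.

### B. Black-Box Protocols

A protocol runs for $N\ge n$ slots on a connected graph of diameter $D$. The agents act in cyclic order, one per slot. The acting agent chooses $\theta$, receives $(J_i(\theta),\nabla J_i(\theta))$, and may then send messages to its neighbors. Its choices may depend on everything it has seen, on the clock and on shared randomness. The output may be any function of everything the agents have seen.

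A message has one recipient and arbitrary length. The *cost* is the expected total number of messages.

In our algorithms, one agent acts as coordinator. A *contact* is a request from the coordinator together with its reply, and costs at most $2D$ messages. The coordinator holds the output. Distributing it to everyone would take $n-1$ further messages.

## III. Distributed Policy Gradient with Learned Polling

The coordinator must repeatedly average a vector over all agents while contacting few of them. We isolate this task first.

In a *polling problem*, matrices $M_1,\dots,M_\nu\in\mathbb R^{n\times d}$ arrive one at a time, and each may depend on the whole past. There is a matrix $R$, unknown and fixed in advance, such that
$$M_t=RA_t,\qquad \|R(i)\|\le1,\qquad \|A_t\|_F^2\le\chi, \tag{1}$$
where $\chi\ge1$ is known and the $A_t$ are unknown. Agent $i$ can draw independent samples with mean $M_t(i)$ and norm at most one. Estimates $\hat m_t$, each produced before the next matrix arrives, have *precision* $r\ge1$ if
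$$\frac1\nu\sum_{t=1}^\nu\mathbb E\|\hat m_t-\bar M_t\|^2\le r^{-2}.$$

The outer loop solves one polling problem for each level $j\in\{0,\dots,h-1\}$ and one for a top level $\star$.

> **Algorithm 1: Ascent with nested differences**
>
> Input: step length $\eta$, epoch length $K=2^h$, an even number $S$ of epochs, scales $c_j$ and $c_\star$. Put $T=SK$.
>
> For $t=0,\dots,T-1$:
> 1. If $K$ divides $t$, poll the rows $\nabla J_i(\theta_t)/c_\star$ at level $\star$, obtain $\hat m$, and set $v_t=c_\star\hat m$.
> 2. Otherwise let $2^j$ be the largest power of two dividing $t$. Poll the rows $(\nabla J_i(\theta_t)-\nabla J_i(\theta_{t-2^j}))/c_j$ at level $j$, obtain $\hat m$, and set $v_t=v_{t-2^j}+c_j\hat m$.
> 3. Set $\theta_{t+1}=\theta_t+\eta v_t/\|v_t\|$, with no move if $v_t=0$.
>
> Return $\theta_t$, with $t$ uniform among the $T/2$ indices of smallest $\|v_t\|$.

In *global mode*, each level keeps its estimator for the whole run. In *local mode*, the estimators restart at every epoch.

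The first estimator uses short messages. It occasionally polls everyone to learn how the agents' gradients are related. In between, it predicts all rows from a few.

> **Algorithm 2: Polling with short messages**
>
> Input: integers $k\le\nu$ and $b$. Put $\lambda=\chi n/k$ and $\Gamma=0\in\mathbb R^{n\times n}$. A *report* $y$ of agent $i$ is the average of $\lceil k/\chi\rceil$ fresh samples of $M_t(i)$.
>
> At call $t$:
> 1. Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue at least $\lambda$, and let $\rho$ be its rank. Set $X=0\in\mathbb R^{n\times d}$.
> 2. If $\rho>0$, repeat $\lceil\log_4k\rceil$ times: draw $4\rho$ agents independently with probabilities $\Pi_{ii}/\rho$, and add to $X$ the sum over the draws of $\Pi e_i\,(y-X(i))^\top/(4\Pi_{ii})$.
> 3. Draw $b$ uniform independent agents. Let $\hat m_t$ be $\bar X$ plus the average of their $y-X(i)$.
> 4. With probability $k/\nu$, collect reports from all agents as the rows of $Y$, and add $YY^\top$ to $\Gamma$.

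The second estimator need not poll everyone. A fixed panel of agents defines a change of variables under which all the rows together have small total second moment. Fresh agents then estimate the means of the new variables on dyadic blocks of time.

> **Algorithm 3: Polling with long messages**
>
> Input: an integer $b$. Draw a panel of $b_0=\lceil16b\log(2n\nu)\rceil$ uniform independent agents. Put $\Gamma_0=b_0^{-2}I\in\mathbb R^{b_0\times b_0}$.
>
> At call $t$:
> 1. Collect the panel's exact rows of $M_t$, divided by $\sqrt{b_0}$, as $P_t\in\mathbb R^{b_0\times d}$.
> 2. Set $\Gamma_t=\Gamma_{t-1}+\alpha_tP_tP_t^\top$, with the least $\alpha_t\ge0$ for which $\operatorname{tr}(P_t^\top\Gamma_t^{-1/2}P_t)\le1$.
> 3. Extend a symmetric block matrix $\mathcal G$ by $\mathcal G_{st}=P_s^\top\Gamma_t^{-1/2}P_t$ for $s\le t$. Extend the Cholesky factorization $\mathcal G+I=\mathcal L\mathcal L^\top$, and let $\mathcal L_t$ be the $t$-th block row of $\mathcal L$. Define the features of agent $i$ by $(F_1(i);\dots;F_t(i))=\mathcal L^{-1}(M_1(i);\dots;M_t(i))$.
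> 4. Let $2^j$ be the largest power of two dividing $t$. Ask $b2^j$ fresh uniform agents for $M_1(i),\dots,M_t(i)$. For each $s\in(t-2^j,t]$, overwrite $\hat F_s$ with the average of their $F_s(i)$.
> 5. Return $\hat m_t=\mathcal L_t(\hat F_1;\dots;\hat F_t)$.

Since $\mathcal L$ is lower triangular, a feature never changes once it is defined.

## IV. Theoretical Results

### A. Assumptions

**Assumption 1:** For all states, actions and parameters, $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le F$.

**Assumption 2:** For all $\theta,\theta'$, we have $\operatorname{Var}_{\tau\sim p_\theta}[p_{\theta'}(\tau)/p_\theta(\tau)]\le W$. We allow $W=\infty$, which drops the assumption.

These are Assumptions 1 and 3 of [1]. Its remaining variance assumption follows from Assumption 1 and bounded rewards. In the upper bounds, constants may depend on $H,G,F$, and $\epsilon$ is sufficiently small in terms of them.

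### B. Preliminaries

Put $L=H^2G^2+HF$. The following lemma is where shared dynamics enter.

**Lemma 1:** Under Assumption 1, each $J_i$ is $L$-smooth. Let $\mathcal K$ be a convex set on which $\sum_\tau p_\theta(\tau)^2/p_{\theta_0}(\tau)\le\chi$. For $\theta,\theta'\in\mathcal K$ with $\|\theta-\theta'\|\le\Delta\le1/(HG)$, the matrices with rows
$$\frac{\nabla J_i(\theta)}{HG}\qquad\text{and}\qquad\frac{\nabla J_i(\theta)-\nabla J_i(\theta')}{3L\Delta}$$
satisfy (1) with one common $R$. One trajectory gives an unbiased sample of a row, of norm at most one.

One may take $\chi=3$ on the ball of radius $1/(HG)$ about $\theta_0$. Under Assumption 2, one may take $\chi=1+W$ on $\mathbb R^d$.

*Proof:* For every $\tau$, we have $\|\nabla p_\theta\|\le HGp_\theta$ and $\|\nabla^2p_\theta\|\le Lp_\theta$. The second bound gives smoothness, and also
$$\|\nabla p_\theta-\nabla p_{\theta'}\|\le L\Delta\int_0^1p_{\theta'+x(\theta-\theta')}\,dx. \tag{2}$$
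Take $R_{i\tau}=R_i(\tau)\sqrt{p_{\theta_0}(\tau)}$. Let row $\tau$ of $A$ be $\nabla p_\theta/(HG\sqrt{p_{\theta_0}})$ or $(\nabla p_\theta-\nabla p_{\theta'})/(3L\Delta\sqrt{p_{\theta_0}})$, respectively. Then (1) follows from the bounds above and Jensen's inequality.

For $\tau\sim p_\theta$, use the samples
$$\frac{R_i(\tau)\nabla\log p_\theta}{HG},\qquad \frac{R_i(\tau)}{3L\Delta}\Big(\nabla\log p_\theta-\frac{p_{\theta'}}{p_\theta}\nabla\log p_{\theta'}\Big).$$
Likelihood ratios between parameters at distance at most $1/(HG)$ are at most $e$. With (2), this bounds the second sample by one. It also gives $\chi\le e$ on the ball. Finally, $\sum_\tau p_\theta^2/p_{\theta_0}$ equals one plus the variance of the importance weight. ∎

### C. Complexity Results

Write
$$w=\min\{1+W,\epsilon^{-1/2}\},\qquad Q=\frac1\epsilon+\min\Big\{w^{1/3}\Big(\frac n\epsilon\Big)^{2/3},\frac w\epsilon\Big\}.$$

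**Theorem 1:** There are absolute constants $c,\epsilon_0,n_0>0$ with the following property. Let $n\ge n_0$, $W\ge2$, $\epsilon\le\epsilon_0$ and $N\ge n$. There is a dimension $d=O(\epsilon^{-1}\log(N/\epsilon))$ in which, on any graph, every $N$-slot black-box protocol that is $\epsilon$-accurate on all instances satisfying Assumptions 1 and 2 with $H=G=F=1$ has worst-case cost at least
$$c\left(\frac1\epsilon+\frac{\min\{w^{1/3}(n/\epsilon)^{2/3},\,w/\epsilon\}}{\log^2(N/\epsilon)}\right).$$

**Theorem 2:** Under Assumptions 1 and 2, there is an $\epsilon$-accurate algorithm with messages of $O(d)$ numbers, an expected total of $\tilde O(\epsilon^{-3/2})$ sampled trajectories, and cost
$$\tilde O\Big(D\Big[\frac{\sqrt w}\epsilon+w^{1/3}\Big(\frac n\epsilon\Big)^{2/3}\Big]\Big).$$
If $1+W\ge\epsilon^{-1/2}$, including $W=\infty$, its cost is $\tilde O(DQ)$. Both bounds also hold with exact local gradients in place of samples.

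**Theorem 3:** Under Assumptions 1 and 2, there is an $\epsilon$-accurate black-box protocol, with long messages, of cost $\tilde O(Dw/\epsilon)$.

With exact gradients, both algorithms are black-box protocols with $N$ polynomial in $n/\epsilon$, independently of $d$.

**Corollary 1:** In the setting of Theorem 1, let $D$ be polylogarithmic and let $N$ be a sufficiently large polynomial in $n/\epsilon$. The optimal cost, in the worst case over $d$, is $\tilde\Theta(Q)$ if $W=O(1)$, if $1+W\ge\epsilon^{-1/2}$, or if $n\ge w^{1/4}\epsilon^{-1/2}$. In particular, it is $\tilde\Theta(w/\epsilon)$ for all $n\ge w\epsilon^{-1/2}$.

*Proof:* The better of Theorems 2 and 3 costs $\tilde O(Q+\sqrt w/\epsilon)$. The extra term is $O(Q)$ in the first and third cases, and Theorem 2 covers the second. Theorem 1 gives the converse. ∎

**Remark 1:** For a fixed star network and constant $W$, Theorem 2 uses $\tilde O(1/\epsilon)$ gradient-sized messages, against $O(n/\epsilon)$ in [1]. It uses $\tilde O(\epsilon^{-3/2})$ trajectories for the whole team, which is the count that [1] states for each agent. On large networks, the linear dependence on $W$ in Theorem 3 is necessary up to $W=\epsilon^{-1/2}$. Without Assumption 2, the cost there is $\tilde\Theta(\epsilon^{-3/2})$.

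**Remark 2:** Theorem 1 covers any method that works with exact local values and gradients, including the exact-gradient version of the algorithm in [1]. It does not cover methods that inspect the policy class or use individual trajectories and rewards. Theorem 3 bounds the number of messages, not their total length. Outside the three cases of Corollary 1, our bounds differ by a factor of at most $\tilde O(\sqrt w)$.

### D. Analysis of the Algorithms

The two polling guarantees are proved in Appendix A. In them, tildes hide logarithms of $n,\nu,r,\chi$.

**Lemma 2:** Precision $r$ is attainable with short messages and, in expectation, $\tilde O(\nu r^2)$ samples and
$$\tilde O\big(\sqrt\chi\,\nu r+\min\{\chi^{1/3}(n\nu r)^{2/3},\ \nu r^2\}\big)\text{ contacts}.$$

**Lemma 3:** For a suitable $b$, Algorithm 3 attains precision $r$ with $\tilde O(\chi r^2+\sqrt\chi\,\nu r)$ contacts.

*Proof of Theorems 2 and 3:* Let $\eta=\sqrt\epsilon/(8L)$. Let $K=2^h$ be the largest power of two with $K\eta\le1/(HG)$, and let $S$ be the least even integer with $SK\ge32/(\eta\sqrt\epsilon)$. Then $K,S=\Theta(\epsilon^{-1/2})$. Choose the scales and precisions
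$$c_j=3L2^j\eta,\quad r_j=2^{j+1}(h+1),\qquad c_\star=HG,\quad r_\star=\frac{5(h+1)HG}{\sqrt\epsilon}.$$
By Lemma 1, each level is a polling problem, with $\chi=1+W$ in global mode and $\chi=3$ in local mode.

*Accuracy.* After rescaling, the average squared error at each level is at most $\epsilon/(25(h+1)^2)$. The error $e_t=v_t-\nabla J(\theta_t)$ is a sum of at most $h+1$ polling errors. Each of the $T/2^{j+1}$ errors at level $j$ enters $2^j$ of these sums, and each top-level error enters $K$ of them. By Cauchy–Schwarz,
$$\frac1T\sum_t\mathbb E\|e_t\|^2\le\frac\epsilon{25}.$$
Smoothness gives $J(\theta_{t+1})\ge J(\theta_t)+\eta\|v_t\|-\eta\|e_t\|-L\eta^2/2$. Since $|J|\le1$, summing yields
$$\frac1T\sum_t\|v_t\|\le\frac1T\sum_t\|e_t\|+\frac{\sqrt\epsilon}8 .$$
At the output index, $\|v_t\|$ is at most twice its average, and $\mathbb E\|e_t\|^2\le2\epsilon/25$. Therefore
$$\big(\mathbb E\|\nabla J(\theta_{\rm out})\|^2\big)^{1/2}\le\Big(\frac25+\frac14+\frac{\sqrt2}5\Big)\sqrt\epsilon<\sqrt\epsilon .$$

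*Cost.* There are logarithmically many levels, each with $r=\tilde O(\epsilon^{-1/2})$.

If $1+W<\epsilon^{-1/2}$, use global mode. Then $\chi=w$ and $\nu r=\tilde O(1/\epsilon)$ at every level. Lemma 2 gives Theorem 2, and Lemma 3 gives Theorem 3.

Otherwise use local mode, where $\nu r=\tilde O(\epsilon^{-1/2})$. By Lemma 2, an epoch takes $\tilde O(1/\epsilon)$ trajectories and
$$\tilde O\big(\epsilon^{-1/2}+\min\{n^{2/3}\epsilon^{-1/3},\epsilon^{-1}\}\big)$$
contacts. Multiplying by $S$ gives $\tilde O(\epsilon^{-3/2})$ trajectories and $\tilde O(Q)$ contacts. Since $Q\le2w/\epsilon$, both theorems follow. ∎

## V. Hard Instances

Symbols from Section III are reused freely here. Unspecified constants are absolute. Put $\zeta=8\sqrt\epsilon$, $\delta=1/200$ and $\Lambda=\log(N/\epsilon)$.

The instance is a chain of gates in $P$ phases. Passing a short gate requires information from a constant fraction of the agent groups. A long gate moves the policy to a new set of actions, where the rewards can hide new information. The variance of the importance weights limits $P$.

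### A. Construction

Fix integers $P,m,q,u$ and a length $\ell\in(0,1]$, and put $\lambda=m\ell$. The gates are the pairs $g=(p,j)$ with $1\le p\le P$ and $0\le j\le m$, ordered lexicographically. Gate $(p,0)$ is *long*, with $\ell_g=\lambda$. The others are *short*, with $\ell_g=\ell$.

Each gate has a parameter block $\theta_g\in\mathbb R^q$ and random data $\mathcal D_g$. The data consist of a secret $\sigma_g\in\{\pm1\}^{2q}$ and rows $z_{1,g},\dots,z_{u^2,g}\in\{\pm1\}^{2q}$. Independently for each gate and coordinate, the secret sign is uniform, and the $u^2$ row entries are uniform subject to
$$\sum_iz_{i,g}=u\,\sigma_g. \tag{3}$$
With $x=\sqrt q\,\theta_g/\ell_g$, define
$$\phi_g=\frac1q(\cos x_1,\sin x_1,\dots,\cos x_q,\sin x_q),\qquad Y_g=\langle\sigma_g,\phi_g\rangle,$$
$$a_g=\frac1q\sum_{c=1}^q\sigma_{g,2c-1}\sigma_{g,2c}\sin2x_c .$$
A point *touches* $g$ if $|Y_g|\ge\delta$ or $|a_g|\ge\delta$.

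Fix a $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,1/4]$, equals $1$ on $[1/2,\infty)$, lies strictly between these values otherwise, and has $0\le\Psi'\le5$. Fix a $C^\infty$ function $\beta$ with bounded derivatives, $|\beta|\le2\delta$, and $\beta(y)=y$ on $[-\delta,\delta]$. Define
$$A_{1,0}=1,\qquad A_{p,0}=\Psi\Big(\frac1m\sum_{j=1}^ma_{p-1,j}\Big)\ \ (p\ge2),\qquad A_{p,j}=\Psi(a_{p,0})\Psi(a_{p,j-1})\ \ (j\ge1),$$
$$f=\sum_g\ell_g\big[Y_g-(1-A_g)\beta(Y_g)\big].$$

Two cut-offs select the current short gate and the current phase:
$$B_{p,j}=A_{p,j}\Big[1-\Psi\Big(\sum_{j'\ge j}\Psi(2a_{p,j'})\Big)\Big],\qquad U_p=\Psi(2a_{p,0})\Big[1-\Psi\Big(\sum_{p'>p}\Psi(4a_{p',0})\Big)\Big].$$
Put $\Theta_p=P^{U_p-1}$ and $\Theta_0=4-\sum_{p\ge1}\Theta_p$. For $s=(s_1,\dots,s_m)\in\mathbb R^{2qm}$, let
$$X_p(s)=\ell\sum_{j=1}^mB_{p,j}\langle s_j,\phi_{p,j}\rangle .$$
Write $z_{i,p}$ and $\sigma_p$ for the concatenations over the short gates of phase $p$. The local functions are
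$$f_i=f+\sum_{p=1}^P\Theta_p\,X_p(uz_{i,p}-\sigma_p),\qquad 1\le i\le u^2. \tag{4}$$
By (3), their average is $f$.

For a function $\psi$ of $\theta$, let $[\psi]=\sup_\theta\max\{|\psi|,\|\nabla\psi\|,\|\nabla^2\psi\|\}$. The next two lemmas are proved in Appendix B.

**Lemma 4:**

(a) If $\|\nabla f(\theta)\|<1/2$, then $\theta$ touches every gate.

(b) Let $g=(p,j)$ with $1\le j\le m/8$. If $\theta$ touches no gate $\ge g$, then $f_i$ is determined near $\theta$ by $(\mathcal D_{g'})_{g'<g}$ and $z_{i,g}$. If $\theta$ also does not touch the predecessor of $g$, then $z_{i,g}$ is not needed.

(c) Suppose $\lambda\ge1+\log P$. Then $[f]=O(P\lambda+1/\ell)$, and $[X_p(s)]=O(1/\ell)$ for $\|s\|_\infty\le1$. Moreover, $\Theta_0\in[2,4]$, and the gradient and Hessian of each $\log\Theta_p$, $0\le p\le P$, have norm $O((1+\log P)/\lambda)$.

**Lemma 5:** Let $u\ge8$ and $k=\lfloor\delta^2u^2/2000\rfloor$. Consider a procedure that knows the data of all gates before $g$, adaptively reads at most $k$ rows of $g$, and names at most $N+1$ points. The probability that one of these points touches a gate $\ge g$ is $O(NPm\,e^{-cq})$.

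### B. Counting Messages

**Lemma 6:** Let $u_0\le u\le\sqrt n$, $m\ge64$, $P(m+1)\le1/\epsilon$ and $q=\lceil C\Lambda\rceil$, where $u_0$ and $C$ are large constants. Split the agents into $u^2$ equal groups, leaving at most $n/2$ over. Give the agents of group $i$ the objective $\zeta f_i$, and give the leftover agents zero. A protocol that is $\epsilon$-accurate for all data has cost $\Omega(u^2Pm)$ on average over the data.

*Proof:* Regard the output as a query in slot $N+1$. Let $\tau_g$ be the first slot whose query touches a gate $\ge g$. Fix $g=(p,j)$ with $2\le j\le m/8-1$, and let $g^-$ and $g^+$ be its neighbors in the chain. We define two kinds of simulation. Each records all the queries it generates.

*Simulation A* knows the data up to $g$. It runs the whole protocol and answers queries by Lemma 4(b), as if they touched no gate $\ge g^+$. It reads $z_{i,g^+}$ only when a member of group $i$ touches $g$. It stops, after recording the query, when a $(k+1)$-th row would be needed.

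*Simulation B*, one for each agent in a group, knows the data before $g$. It runs the whole protocol, as if no query touched a gate $\ge g$, until some query touches $g^-$. From that slot on, it runs only the chosen agent, which receives no new messages. This needs just one row of $g$, and $k\ge1$ because $u\ge u_0$.

Apply Lemma 5 to all these simulations and all such $g$. By the choice of $q$, with probability at least $3/4$, no query of A touches a gate $\ge g^+$ and no query of B touches a gate $\ge g$. On this event, every simulated answer is correct, by induction over the slots.

Suppose also that $\tau_{g^+}\le N+1$. Then A stops before slot $\tau_{g^+}$, so agents from $k+1$ different groups touch $g$ before that slot. By B, none of them can do so without receiving a message sent in slot $\tau_{g^-}$ or later. Thus at least $k+1$ messages are sent during $[\tau_{g^-},\tau_{g^+})$. These intervals are disjoint over all $p$ and even $j$, and there are at least $Pm/32$ of them.

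Finally, $J$ is $\zeta f$ times a constant in $[1/2,1]$. If $\|\nabla f\|\ge1/2$, then $\|\nabla J\|^2\ge\zeta^2/16=4\epsilon$. By Markov's inequality and Lemma 4(a), the output touches every gate with probability at least $3/4$. Hence, with probability at least $1/2$, at least $(k+1)Pm/32$ messages are sent. ∎

### C. Proof of Theorem 1

It remains to realize (4) by MDPs. We take $H=1$. One agent chooses the action, and the others have singleton action sets. Leftover agents have zero reward. We use $q$ from Lemma 6, and treat the two terms of the bound separately.

*The first term.* Take $P=1$ and $u=u_0$, and set $n_0=u_0^2$. The state $s$ is a uniform group index, and the action is $b=\pm1$. Let
$$\pi_\theta(b|s)=\tfrac12\big(1+b\,u^2\zeta f_s(\theta)\big),$$
and give group $i$ the reward $b\,\mathbf 1\{s=i\}$. Its expected return is $\zeta f_i$.

By Lemma 4(c), $[f_i]=O(\lambda+u/\ell)$. Choose $\ell=C'\zeta$ with $C'$ large, and then $m=\lfloor c'/\zeta^2\rfloor$ with $c'$ small. This makes $[u^2\zeta f_i]$ as small a constant as we wish, so Assumption 1 holds with $G=F=1$. The importance weights are at most $3$ and have mean one, so their variance is at most $2$. Lemma 6 gives cost $\Omega(1/\epsilon)$.

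*The second term.* If $w\le C_1\Lambda$ for a large constant $C_1$, the second term is $O(1/\epsilon)$ and is already covered. Assume therefore that $w>C_1\Lambda$.

Let the state $s$ be uniform on $\{\pm1\}^{2qm}$. For every sign vector $z$, symmetry gives
$$\mathbb E\big[\operatorname{sign}(\langle z,s\rangle)\,s\big]=\kappa z,\qquad \kappa=\frac{\mathbb E|\sum_cs_c|}{2qm}\ge\frac1{\sqrt{6qm}},$$
where $\operatorname{sign}(0)=0$. The inequality follows from $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$.

The actions are the pairs $(p,b)$ with $0\le p\le P$ and $b=\pm1$. Define
$$\pi_\theta((p,b)|s)=\frac{\Theta_p(1+bh_p)}8,$$
$$h_0=\frac{4\zeta}{\Theta_0}\Big(f-\sum_{p\ge1}\Theta_pX_p(\sigma_p)\Big),\qquad h_p=\frac{4\zeta u}\kappa X_p(s)\quad(p\ge1).$$
Group $i$ receives $b$ if $p=0$, and $b\operatorname{sign}\langle z_{i,p},s\rangle$ otherwise. Since $X_p$ is linear in $s$, its expected return is
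$$\frac{\Theta_0h_0}4+\zeta u\sum_{p\ge1}\Theta_pX_p(z_{i,p})=\zeta f_i .$$

Suppose that, for a small constant $c_1$,
$$\ell\le1,\qquad\zeta P\lambda\le c_1,\qquad\zeta u\sqrt{qm}\le c_1\ell,\qquad1+\log P\le c_1\lambda. \tag{5}$$
By Lemma 4(c) and $\sum_{p\ge1}\Theta_p\le2$, every $[h_p]$ is $O(c_1)$, as are the first two derivatives of every $\log\Theta_p$. Thus $\pi_\theta$ is a policy satisfying Assumption 1 with $G=F=1$. We have $|h_p|\le1/2$, $\Theta_0\in[2,4]$, and $\Theta_p\in[1/P,1]$ for $p\ge1$. So the importance weights are at most $6P$, and their variance is at most $6P-1$.

With $c_2$ small in terms of $c_1$, choose
$$P=\Big\lfloor\frac{c_2w}\Lambda\Big\rfloor,\qquad\lambda=\frac{c_1}{\zeta P},\qquad u=\Big\lfloor\min\Big\{n,\frac{c_1P}{8\zeta q}\Big\}^{1/2}\Big\rfloor,$$
$$m=\Big\lfloor\Big(\frac{c_1\lambda}{\zeta u\sqrt q}\Big)^{2/3}\Big\rfloor,\qquad\ell=\frac\lambda m .$$
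We check the requirements in turn.

- Large $C_1$ ensures $P\ge1$ and $u\ge u_0$.
- We have $6P\le w\le1+W$, so Assumption 2 holds.
- Since $\zeta w\le8$, we have $\lambda\ge c_1\Lambda/(8c_2)$. This gives the last condition of (5) and $\lambda\ge64$.
- The second and third conditions of (5) follow from the definitions of $\lambda$ and $m$.
- The bound on $u$ gives $m\ge\lfloor2\lambda\rfloor\ge\lambda$, so $\ell\le1$ and $m\ge64$.
- Finally, $P(m+1)\le2P\lambda/\ell\le2/\zeta^2\le1/\epsilon$.

Lemma 6 now gives a cost of order at least
$$u^2Pm\asymp\frac{P^{1/3}u^{4/3}}{\zeta^{4/3}q^{1/3}}\asymp\min\Big\{\frac{w^{1/3}(n/\epsilon)^{2/3}}{\Lambda^{2/3}},\ \frac w{\epsilon\Lambda^2}\Big\}.$$
In both constructions, $d=qP(m+1)=O(\Lambda/\epsilon)$. Using the construction with the larger bound proves the theorem. ∎

**Remark 3:** Suppose instead that group $i$ always starts in its own state $s=i$. Take $P=1$, reward $b$, and $\pi_\theta(b|s)=(1+b\zeta f_s)/2$. Choose $u\asymp\min\{n,1/\epsilon\}^{1/2}$, $\ell\asymp\zeta u$ and $m\asymp1/(\zeta\ell)$, with constants for which $\ell\le1$ and $[\zeta f_i]$ is small. Each agent's problem satisfies Assumptions 1 and 2 with $W=2$. Nevertheless, Lemma 6 gives cost $\Omega(\min\{n,1/\epsilon\}^{1/2}/\epsilon)$. So Theorem 3 fails without a common trajectory law.

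## VI. Conclusion

For black-box protocols on large networks of small diameter, the message complexity of distributed policy gradient is $\tilde\Theta(\min\{1+W,\epsilon^{-1/2}\}/\epsilon)$. The importance-weight variance takes the place of the number of edges in the bound of [1]. We have not determined whether gradient-sized messages suffice when $n\gg w\epsilon^{-1/2}$ and $1+W\ll\epsilon^{-1/2}$. The gap of up to $\sqrt w$ outside the cases of Corollary 1 also remains open.

## Appendix A: Proofs of Section IV-D

### A. Proof of Lemma 2

We first analyze Algorithm 2. A report has variance at most $\chi/k=\lambda/n$. At call $t$, put $Z=\lambda(\Gamma+\lambda I)^{-1}$ and $g_t=\operatorname{tr}(M_t^\top ZM_t)$. We drop the index $t$ where convenient.

*Learning.* Consider the potential $\Phi=\chi\operatorname{tr}(R^\top ZR)$, which lies in $[0,k\lambda]$. A full poll $Y$ changes $Z$ to
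$$Z-ZY(\lambda I+Y^\top ZY)^{-1}Y^\top Z .$$
Let $\tilde g=\operatorname{tr}(Y^\top ZY)$ and $x=\operatorname{tr}(M^\top ZY)=\langle A,R^\top ZY\rangle$. The decrease of $\Phi$ is at least
$$\frac{\chi\|R^\top ZY\|_F^2}{\lambda+\tilde g}\ge\frac{x^2}{\lambda+\tilde g}\ge x-\frac{\lambda+\tilde g}4 .$$
Conditionally on the past, $\mathbb Ex=g_t$ and $\mathbb E\tilde g\le g_t+\lambda$. A full poll occurs independently with probability $k/\nu$. Summing over $t$ gives
$$\frac k\nu\sum_t\Big(\frac34\mathbb Eg_t-\frac\lambda2\Big)\le k\lambda,\qquad\text{so}\qquad\frac1\nu\sum_t\mathbb Eg_t\le2\lambda. \tag{6}$$

*Rank.* After $l$ full polls, their concatenation is $\mathbf Y=R\mathbf A+\Xi$, where $\|\mathbf A\|_F^2\le\chi l$ and $\Xi$ is the sampling noise. The matrix $\Pi\mathbf Y$ has $\rho$ singular values of size at least $\sqrt\lambda$. Hence
$$\rho\sqrt\lambda\le\|\Pi\mathbf Y\|_*\le\sqrt{n\chi l}+\sqrt\rho\,\|\Xi\|_F,$$
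which implies $\rho\le2\sqrt{kl}+\|\Xi\|_F^2/\lambda$. Since $\mathbb El\le k$ and $\mathbb E\|\Xi\|_F^2\le k\lambda$, we obtain $\mathbb E\rho\le3k$.

*Estimation.* Let $E=M-X$. The columns of $X$ stay in the range of $\Pi$, so $(I-\Pi)E=(I-\Pi)M$. One repetition of step 2 adds to $X$ a matrix with mean $\Pi E$. Since $\|\Pi e_i\|^2=\Pi_{ii}$, its total variance is at most $(\|E\|_F^2+\lambda)/4$. The new residual $E'$ therefore satisfies
$$\mathbb E\|E'\|_F^2\le\|(I-\Pi)M\|_F^2+\tfrac14\big(\|E\|_F^2+\lambda\big).$$
Initially $\|E\|_F^2\le n\le k\lambda$. Since $I-\Pi\preceq2Z$, step 2 ends with $\mathbb E\|E\|_F^2\le\frac43(2g_t+\lambda)$. This also holds if $\rho=0$.

Step 3 is unbiased, with variance at most $(\|E\|_F^2+\lambda)/(bn)$. By (6), the average squared error is at most $8\lambda/(bn)=8\chi/(bk)$. Thus $b=\lceil8\chi r^2/k\rceil$ gives precision $r$. The expected number of contacts is at most
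$$\nu\big(12k\lceil\log_4k\rceil+b\big)+kn. \tag{7}$$

*Choice of parameters.* Put $k^*=r\sqrt\chi\min\{1,\sqrt{\nu/n}\}$. If $\chi<k^*\le\nu$, take $k=\lfloor k^*\rfloor$. Then (7) is
$$\tilde O\big(\sqrt\chi\,\nu r+r\sqrt{\chi\nu n}\big). \tag{8}$$
Each contact uses $O(k/\chi)$ samples. Since $k^2\le\chi r^2$ and $k^2n\le\chi\nu r^2$, the total number of samples is $\tilde O(\nu r^2)$.

There is also plain polling: draw $\lceil r^2\rceil$ uniform agents, take one sample per draw, and merge repeated contacts. It has precision $r$, with $\nu\lceil r^2\rceil$ samples and at most $\nu\min\{n,\lceil r^2\rceil\}$ contacts. It satisfies (8) in the two remaining cases:

- if $k^*\le\chi$, then $\nu r^2\le\chi\nu r^2/k^*=\max\{\sqrt\chi\,\nu r,\ r\sqrt{\chi\nu n}\}$;
- if $k^*>\nu$, then $\nu n\le r\sqrt{\chi\nu n}$.

Use whichever method has the smaller bound. The lemma follows from
$$\min\{r\sqrt{\chi\nu n},\ \nu n\}\le\big(r\sqrt{\chi\nu n}\big)^{2/3}(\nu n)^{1/3}=\chi^{1/3}(n\nu r)^{2/3}.\qquad∎$$

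### B. Proof of Lemma 3

*The panel matrix.* Write $P_t=R_0A_t$, where $\|R_0\|_F\le1$. The number $\alpha_t$ exists because the trace in step 2 is continuous in $\alpha_t$ and at most $\alpha_t^{-1/2}\|P_t\|_*$. When $\alpha_t>0$, that trace equals one.

Put $K_t=\Gamma_t^{1/2}$ and $\alpha=\sum_t\alpha_t$. Expanding $(K_t-K_{t-1})K_t^{-1}(K_t-K_{t-1})\succeq0$ gives
$$\alpha_t=\operatorname{tr}\big(K_t^{-1}(K_t^2-K_{t-1}^2)\big)\le2(\operatorname{tr}K_t-\operatorname{tr}K_{t-1}).$$
Hence $\alpha\le2(\operatorname{tr}K_\nu-1)$. On the other hand,
$$\operatorname{tr}K_\nu=\big\|[\,b_0^{-1}I,\ \sqrt{\alpha_1}P_1,\dots,\sqrt{\alpha_\nu}P_\nu\,]\big\|_*\le1+\sqrt{\chi\alpha}.$$
It follows that $\alpha\le4\chi$ and $\operatorname{tr}K_\nu\le3\chi$.

The matrix square root is operator monotone, so $\Delta_0=K_0$ and $\Delta_s=K_s-K_{s-1}$ are positive semidefinite. Let $V_t$ stack the blocks $\Delta_s^{1/2}K_t^{-1}P_t$ for $0\le s\le t$, followed by zero blocks for $s>t$. Let $C=[\Delta_0^{1/2},\dots,\Delta_\nu^{1/2}]$. Then
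$$CV_t=P_t,\qquad V_s^\top V_t=P_s^\top K_t^{-1}P_t\ \ (s\le t),\qquad\|C\|_F^2\le3\chi .$$
Write $P,V,A$ for the concatenations over $t$. We have $\mathcal G=V^\top V\succeq0$, so the Cholesky factorization exists. Moreover,
$$\operatorname{tr}\big((\mathcal G+I)^{-1}P^\top P\big)=\operatorname{tr}\big(CV(V^\top V+I)^{-1}V^\top C^\top\big)\le3\chi, \tag{9}$$
and $\|\mathcal L_t\|^2=\|\mathcal G_{tt}+I\|\le2$.

*From the panel to all agents.* We use the matrix Chernoff bound [21]. If independent positive semidefinite matrices of order at most $n$ have norm at most $B$ and their sum has mean $\mu I$, then the sum dominates $\mu I/2$ except with probability $ne^{-\mu/(8B)}$.

Put $\Sigma=R^\top R/n$. On the row span of $R$, apply the bound to the matrices
$$(\Sigma+I/b)^{-1/2}\big(R(i)R(i)^\top+I/b\big)(\Sigma+I/b)^{-1/2}$$
of the panel members, with $\mu=b_0$ and $B=2b$. Except with probability $1/\nu$,
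$$\Sigma\preceq2R_0^\top R_0+I/b. \tag{10}$$
This event does not involve the $A_t$, so their adaptivity does not affect it.

The total second moment of the features is
$$\mathcal V=\frac1n\sum_{i,t}\|F_t(i)\|^2=\operatorname{tr}\big((\mathcal G+I)^{-1}A^\top\Sigma A\big).$$
On the event (10), inequality (9) gives $\mathcal V\le6\chi+\chi\nu/b$. Always $\mathcal V\le\nu$, because $\mathcal G\succeq0$ and $\|M_t(i)\|\le1$. Thus $\mathbb E\mathcal V\le7\chi+\chi\nu/b$.

*Estimating the means.* We have $\bar M_t=\mathcal L_t(\bar F_1;\dots;\bar F_t)$, and therefore
$$\|\hat m_t-\bar M_t\|^2\le2\sum_{s\le t}\|\hat F_s-\bar F_s\|^2$$
on every sample path. The agents for a block of length $2^j$ are drawn after that block's features are defined. The expected squared error of their average is thus at most the block's expected contribution to $\mathcal V$, divided by $b2^j$.

This average is used in at most $2^j$ calls, and blocks of equal length are disjoint. With $\gamma=1+\log_2\nu$, we obtain
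$$\frac1\nu\sum_t\mathbb E\|\hat m_t-\bar M_t\|^2\le\frac{2\gamma\,\mathbb E\mathcal V}{\nu b}\le\frac{14\gamma\chi}{\nu b}+\frac{2\gamma\chi}{b^2}.$$
Taking $b=\lceil28\gamma\chi r^2/\nu+2r\sqrt{\gamma\chi}\,\rceil$ gives precision $r$. The number of contacts is at most $\nu b_0+\gamma\nu b=\tilde O(\chi r^2+\sqrt\chi\,\nu r)$. ∎

## Appendix B: Proofs of Section V

### A. Proof of Lemma 4

Direct differentiation gives
$$\|\nabla Y_g\|^2=\frac{1-a_g}{\ell_g^2},\qquad\|\nabla a_g\|\le\frac2{\ell_g}.$$
The functions $a_g$ and $\langle s,\phi_g\rangle$, for $\|s\|_\infty\le1$, depend only on $\theta_g$. Their values, gradients and Hessians are $O(1)$, $O(1/\ell_g)$ and $O(1/\ell_g^2)$, respectively.

*(a)* Suppose some gate has $a_g<1/2$, and let $g$ be the first. Then $A_g=1$, so
$$\nabla_{\theta_g}f=\ell_g\nabla Y_g+\sum_{g'>g}\ell_{g'}\beta(Y_{g'})\frac{\partial A_{g'}}{\partial a_g}\nabla a_g .$$
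We claim that $\sum_{g'}\ell_{g'}|\partial A_{g'}/\partial a_g|\le10\ell_g$. A short gate affects the next short gate, contributing at most $5\ell$, and the next long gate, contributing at most $5\lambda/m=5\ell$. A long gate affects $m$ short gates, each contributing at most $10\ell$. Therefore
$$\|\nabla f\|\ge2^{-1/2}-40\delta>1/2 .$$
So $\|\nabla f\|<1/2$ forces $a_g\ge1/2$ at every gate.

*(b)* Not touching a gate is an open condition, so we may work on a neighborhood of $\theta$. For $g'\ge g$, we have $\beta(Y_{g'})=Y_{g'}$, and the term of $g'$ in $f$ is $\ell_{g'}A_{g'}Y_{g'}$.

For $g'>g$, we have $A_{g'}=0$. If $g'$ is short, this is because its predecessor is untouched. If $g'$ is long, the average defining $A_{g'}$ is at most $1/8+\delta<1/4$. So these gates contribute nothing to (4).

The terms of earlier gates involve gates $\ge g$ only through $\Psi(2a_{g'})$ and $\Psi(4a_{g'})$, which vanish.

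At $g$ itself, $B_g=A_g$. If $A_g\ne0$, then $a_{p,0}>1/4$, so $U_p=1$ and $\Theta_p=1$. The total contribution of $g$ is thus
$$\ell A_gY_g+\ell A_g\langle uz_{i,g}-\sigma_g,\phi_g\rangle=\ell uA_g\langle z_{i,g},\phi_g\rangle .$$
This does not involve $\sigma_g$, and it vanishes if the predecessor of $g$ is untouched.

*(c)* Clearly $|f|=O(P\lambda)$. In a direction $v$, the second derivative of the term of a short gate $(p,j)$ is
$$O\big(\ell\|v_{p,0}\|^2/\lambda^2+\|v_{p,j-1}\|^2/\ell+\|v_{p,j}\|^2/\ell\big).$$
For a long gate $(p,0)$, Cauchy–Schwarz gives
$$O\Big(\|v_{p,0}\|^2/\lambda+\frac\lambda{m\ell^2}\sum_{j\ge1}\|v_{p-1,j}\|^2\Big).$$
Summing and using $\lambda=m\ell$ yields $\|\nabla^2f\|=O(1/\ell)$.

A nonnegative function $\psi$ satisfies
$$\|\nabla\psi\|^2\le2\psi\sup\|\nabla^2\psi\|. \tag{11}$$
Applying this to $f-\inf f$ bounds the gradient and gives $[f]=O(P\lambda+1/\ell)$.

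The inner sum in $B_{p,j}$ is nonnegative and has a block-diagonal Hessian of norm $O(1/\ell^2)$. Its derivatives matter only where it is at most $1/2$. There, (11) bounds its gradient by $O(1/\ell)$. Hence $B_{p,j}$ has gradient $O(1/\ell)$ and Hessian $O(1/\ell^2)$. The same argument gives $O(1/\lambda)$ and $O(1/\lambda^2)$ for $U_p$.

If $B_{p,j'}\ne0$, then $a_{p,j'-1}>1/4$, which forces $B_{p,j}=0$ for all $j<j'$. So at most one $B_{p,j}$ is nonzero in each phase. Where $B_{p,j}$ vanishes, so do its derivatives, by the choice of $\Psi$. This gives $[X_p(s)]=O(1/\ell)$.

Likewise, $U_{p'}\ne0$ implies $a_{p',0}>1/8$, which forces $U_p=0$ for $p<p'$. Thus $\sum_{p\ge1}\Theta_p\le1+(P-1)/P\le2$, and $\Theta_0\in[2,4]$. The derivative bounds for $\log\Theta_p=(U_p-1)\log P$ follow from those for $U_p$. Those for $\log\Theta_0$ follow by summation, using $\sum_{p\ge1}\Theta_p\le2\le\Theta_0$. ∎

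### B. Proof of Lemma 5

Condition on the earlier data and on the procedure's randomness. Given $\sigma_g$ and the rows already read, the unread rows are exchangeable. We may therefore assume that rows $1,\dots,k$ are read.

Consider one coordinate, with secret sign $\sigma$. After $j<k$ entries with sum $s$, the next entry is $+1$ with probability
$$\frac12\Big(1+\frac{\sigma u-s}{u^2-j}\Big).$$
Since $u\ge8$ and $k\le u^2/4$, this lies in $[1/4,3/4]$. Its values for $\sigma=\pm1$ differ by at most $4/(3u)$. Each entry thus contributes at most $10/u^2$ to the relative entropy between the two laws. By Pinsker's inequality, their total variation distance is at most $\sqrt{5k/u^2}\le\delta/20$.

This distance equals $\mathbb E|\hat\sigma|$, where $\hat\sigma$ is the posterior mean of $\sigma$. The coordinates are independent, so Hoeffding's inequality gives
$$\frac1q\sum_{c=1}^{2q}|\hat\sigma_c|\le\frac\delta2$$
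except with probability $e^{-cq}$.

Condition on rows for which this holds. The named points are now fixed, and the secret signs are independent. At each named point, $Y_g$ and $a_g$ have conditional mean at most $\delta/2$ in absolute value. Each is an average of $q$ independent terms bounded by $\sqrt2$. By Hoeffding's inequality, the point touches $g$ with probability at most $4e^{-q\delta^2/16}$.

The same bound holds for every later gate, whose posterior means are zero. A union bound over points and gates completes the proof. ∎
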